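# Beyond Replay: Exact Limits of Counterfactual Evaluation through Unlogged Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage ad system, a ranker's scores pass through auctions and filters whose state is not logged. The evaluator then lacks propensities and also cannot replay a candidate ranker to see which ad it would have shown. We determine how accurately candidates can still be evaluated. Suppose that $K$ ads compete under arbitrary hidden bids and filters, that rankers add Gumbel noise to their log-scores, and that each candidate changes log-score differences by at most $\Delta$. As $K\to\infty$, the minimax value error from $n=K^{\alpha}$ logged requests, with $\alpha$ not an integer, converges to

$$\tfrac12\tanh(\Delta/4)^{\lceil\alpha\rceil}.$$

An explicit reweighting of the production log attains this limit without a model of bids, filters or rewards. No non-adaptive experiment does better, even one designed for a known list of $K^\beta$ candidates with $\beta>\alpha$. The lower bound holds with perfect overlap and a known reward function. We also identify the smallest lift that offline evaluation can be guaranteed to detect, which gives a sharp rule for routing candidates to A/B tests.

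## 1 Introduction

Advertising platforms train more ranking models than they can test online, so they screen candidates on production logs. A ranking model, however, does not choose the displayed ad. It emits scores, which later stages combine with bids, pacing multipliers and eligibility rules. The state of these stages is often missing from the log.

Malmir et al. [1] identify these unlogged operations as the obstacle to inverse propensity scoring (IPS). They replay each candidate on a learned reward model and bound the error by overlap, cold-start and sampling terms. Their asymptotic routing rule trusts the offline answer when the cold-start mass is small. The analysis assumes that replay produces the impressions that the candidate would have served. When the downstream state is unavailable, the operations that hide the propensities also hide those impressions.

This leaves open whether a ranker can be evaluated through a stage that is neither observed nor replayable. One can randomize the scores and apply IPS to the whole score vector, but the variance is exponential in the number of ads. One can model the hidden stage, but the answer then depends on that model.

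In this paper, we solve the problem for an auction with arbitrary hidden multipliers. Our contributions are:

(1) **Reweighting through an unlogged stage.** For each degree $d$, we construct weights from the ranker's own noise. Their bias is at most $\frac12\tanh(\Delta/4)^{d+1}$ in every environment, and their second moment is $O(K^d)$. A variant handles arbitrary hidden processing of the auction's top $L$ entries.

(2) **The exact minimax error.** We prove a matching lower bound, including the constant, for all estimators and all non-adaptive experiments. When impression-level density ratios are bounded by $C=e^\Delta$ and $K$ is large, accuracy $\varepsilon$ takes $K^{\Theta(\sqrt C\log(1/\varepsilon))}$ requests. It would take $O(C/\varepsilon^2)$ if the downstream state were logged.

(3) **A sharp offline-vs-A/B threshold.** With $K^\alpha$ requests, every lift larger than $\tanh(\Delta/4)^{\lceil\alpha\rceil}$ can be detected offline, and no smaller threshold is possible. For deterministic or log-normally randomized candidates, no log of polynomial size gives a nontrivial worst-case error guarantee.

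## 2 Literature Review

Standard off-policy estimators require the target policy's action distribution [2], as do existing minimax analyses [3, 4]. Ma et al. [4] use Chebyshev polynomials to handle a partly unknown logging policy. In our problem, the distributions of the displayed ad are unknown under both policies. Bottou et al. [5] randomize scores and reweight, and they reduce variance by moving the reweighting downstream through a known mechanism. Recent work on auctions fits a bid landscape [6] or designs perturbations with tractable propensities [7]. Zhan et al. [8] note the exponential variance of full-vector weights and avoid it by fitting a logit model on logged consideration sets.

Low-degree weights are used for slates [9] and network experiments [10], where the outcome is assumed to have low degree in the randomized variables. We make no such assumption. Our hidden stage induces a nonparametric mixed logit model, for which Scheid et al. [11] study set identification of counterfactuals. The closest result we know is that of Chierichetti et al. [12]. Using polynomial approximation, they show that menus of size $\Theta(\sqrt K)$ are necessary and sufficient to learn a random utility model to constant accuracy. Their lower bound restricts the menu size. Ours allows arbitrary score vectors, restricts the number of observations, and is exact in the limit.

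Several of our tools are established. Pairing polynomial approximation with moment-matched priors comes from functional estimation [13, 14]. The best polynomial approximation to a simple pole goes back to Chebyshev [15]. Our hard instances resemble planted constraint satisfaction problems [16]. A staircase in $\log n/\log K$ also occurs for kernel regression [17], where it is a property of a class of methods rather than a limit on all estimators.

## 3 Approach

### 3.1 Problem Setup

Requests $(X,b,y)$ are drawn i.i.d. from an unknown *environment* $Q$. The context $X$ is observed and ranges over a set with at least two points. The nonzero vector $b\in[0,\infty)^K$ holds hidden multipliers, with $b_a=0$ when ad $a$ is filtered out. The vector $y\in[0,1]^K$ holds potential rewards. The joint law of $(X,b,y)$ is arbitrary.

Given scores $s\in(0,\infty)^K$, the system displays $A=\arg\max_a s_ab_a$, with ties broken by index. The log contains $n$ records $(X,s,A,Y)$, where $Y=y_A$.

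A *policy* $\pi_j$ has a known scoring function $w_j(x,a)>0$ and submits

$$s_a=w_j(X,a)/\xi_a,$$

where the $\xi_a$ are fresh independent $\mathrm{Exp}(1)$ variables. This adds standard Gumbel noise to the log-scores. Noise of any other scale $\tau$ reduces to this case by raising $s$ and $b$ to the power $1/\tau$.

Let $\pi_0$ be the production policy and $\pi_1,\dots,\pi_N$ the candidates. For one request and one candidate, write

$$q_a=\frac{w_0(X,a)b_a}{\sum_{a'}w_0(X,a')b_{a'}},\qquad \rho_a=\frac{w_j(X,a)}{w_0(X,a)}.$$

Here $q$ is the hidden vector of production propensities. The candidate's value is

$$V_j=\mathbb E\sum_a q_a\frac{\rho_a}{\langle q,\rho\rangle}\,y_a. \tag{1}$$

**Definition 3.1 (Policy distance).** A candidate is *within $\Delta$ of $\pi_0$* if $\rho_a/\rho_{a'}\le e^\Delta$ for all contexts and all $a,a'$. We assume this of every candidate, with $\Delta>0$, and put $\kappa=\tanh(\Delta/4)$.

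A *design* is a rule for choosing the $n$ submitted score vectors. It is *non-adaptive* if it uses only the contexts and independent randomness. Examples are production logging, any preset schedule of rankers, and any fixed A/B allocation. We study two minimax errors over non-adaptive designs:

$$\mathcal R^{\rm off}=\inf_{\text{design}}\ \sup_{\pi_1}\ \inf_{\widehat V}\ \sup_Q\ \mathbb E|\widehat V-V_1|,\qquad
\mathcal R_N=\sup_{\pi_1,\dots,\pi_N}\ \inf_{\text{design},\,\widehat V}\ \sup_Q\ \mathbb E\max_j|\widehat V_j-V_j|.$$

In the first, the design is fixed before the candidate is known. In the second, it may be tailored to the list.

### 3.2 Chebyshev Weights

The ideal weight $\rho_A/\langle q,\rho\rangle$ has an unobserved denominator. The noise of the losing ads carries information about it. Given the request and $A=a$, the mean of $\xi_{a'}$ under $\pi_0$ is $1+q_{a'}$ for $a'\ne a$. We extend this identity to polynomials of every degree.

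Multiplying $\rho$ by a constant does not change (1), so we normalize $\rho_a\in[e^{-\Delta/2},e^{\Delta/2}]$. Since $e^{\Delta/2}=(1+\kappa)/(1-\kappa)$, there is a unique $u_a\in[-1,1]$ such that the function

$$\rho_a(\zeta)=\frac{1-2u_a\zeta+\zeta^2}{1-\zeta^2}=\frac{1-u_a}2\cdot\frac{1+\zeta}{1-\zeta}+\frac{1+u_a}2\cdot\frac{1-\zeta}{1+\zeta} \tag{2}$$

satisfies $\rho_a(\kappa)=\rho_a$. For a record logged under $\pi_0$, recover $\xi_a=w_0(X,a)/s_a$. For complex $|\zeta|<1$, define

$$\Lambda_\zeta=\prod_{a=1}^K\rho_a(\zeta)e^{-(\rho_a(\zeta)-1)\xi_a},\qquad
\frac{\Lambda_\zeta}{1-2u_A\zeta+\zeta^2}=\sum_{k\ge0}G_k\zeta^k. \tag{3}$$

Thus $\Lambda_\kappa$ is the IPS weight of the whole score vector. The first coefficients are $G_0=1$ and $G_1=2u_A+2\sum_au_a(\xi_a-1)$. Our weight of degree $d\ge0$ is

$$W=(1-2\kappa u_A+\kappa^2)\sum_{k<d}\kappa^kG_k+(1-\kappa u_A)\,\kappa^dG_d. \tag{4}$$

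Power-series arithmetic computes it in $O(K(d+1)^2)$ operations.

Put $M_0=5$ and $M_d=5\big(19+5\kappa\sqrt{K/d}\big)^d$ for $d\ge1$. Given $\delta\in(0,1)$, let $\widetilde W_{ij}$ be the weight of record $i$ for candidate $j$, clipped to $[-c,c]$ with $c=M_d\sqrt{n/\log(2N/\delta)}$. The estimator is

$$\widehat V_j=\frac12+\frac1n\sum_{i=1}^n\widetilde W_{ij}\Big(Y_i-\frac12\Big). \tag{5}$$

### 3.3 Value Estimation Error

**Theorem 3.2 (Value error through an unlogged auction).** Let the log be collected under $\pi_0$. In every environment, with probability at least $1-\delta$, all candidates satisfy

$$|\widehat V_j-V_j|\le\frac{\kappa^{d+1}}2+2M_d\sqrt{\frac{\log(2N/\delta)}n}. \tag{6}$$

Appendix A contains the proof. Each additional degree multiplies the bias bound by $\kappa$ and the required sample size by order $K$. Our main theorem shows that this trade-off cannot be improved.

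**Theorem 3.3 (Exact minimax error).** Fix $\Delta>0$, $\beta>0$ and a non-integer $\alpha>0$. Let $K\to\infty$ with $n=K^{\alpha+o(1)}$ and $N=K^{\beta+o(1)}$. For any production policies,

$$\mathcal R^{\rm off}\to\frac{\kappa^{\lceil\alpha\rceil}}2,\qquad
\mathcal R_N\to\begin{cases}\kappa^{\lceil\alpha\rceil}/2,&\alpha<\beta,\\ 0,&\alpha>\beta.\end{cases}$$

The nonzero limits are attained by logging under $\pi_0$ and using (5) with $d=\lfloor\alpha\rfloor$ and $\delta=1/K$, projected onto $[0,1]$.

Appendix B contains the proof, with a finite-sample lower bound. When there is enough traffic to test every candidate, testing removes the error. Below that level, the best non-adaptive experiment has the same worst-case error as the production log.

**Remark 3.4 (Overlap does not certify reliability).** By (1), every impression-level density ratio lies in $[e^{-\Delta},e^{\Delta}]$. The cold-start mass of [1] is therefore zero at every threshold up to $1/(1+Ne^\Delta)$. Moreover, the two environments in our lower bound share one deterministic reward function, which may be given to the evaluator. All of the error comes from not knowing which ads were eligible together. The replay assumption in [1] is thus essential to its routing rule.

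**Corollary 3.5 (Sample complexity).** Let $n^\star$ be the least sample size at which some non-adaptive design allows each candidate to be evaluated within $\varepsilon$, with probability at least $3/4$, in every environment. There is a universal constant $c_0$ such that, if $C=e^\Delta\ge e$, $\varepsilon\le1/20$ and $K\ge(C/\varepsilon)^{c_0}$, then

$$n^\star=K^{\Theta(\sqrt C\,\log(1/\varepsilon))},$$

with universal implied constants.

A *router* declares each candidate better than $\pi_0$, declares it worse, or sends it to an A/B test. It is *$\delta$-valid* if, in every environment, the probability of any false declaration is at most $\delta$.

**Corollary 3.6 (Sharp routing threshold).** Fix $\delta$, take the regime of Theorem 3.3 with $\alpha<\beta$, and let $d=\lfloor\alpha\rfloor$.

(i) Log under $\pi_0$, compute (5) with $\delta/2$ in place of $\delta$, and let $\bar Y$ be the mean logged reward. Declare according to the sign of $\widehat V_j-\bar Y$ when

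$$|\widehat V_j-\bar Y|>t_n:=\frac{\kappa^{d+1}}2+3M_d\sqrt{\frac{\log(4N/\delta)}n},$$

and send the candidate to an A/B test otherwise. This router is $\delta$-valid. With probability at least $1-\delta$, it decides every candidate with $|V_j-V_0|>2t_n=\kappa^{\lceil\alpha\rceil}+o(1)$.

(ii) For every $\varepsilon>0$, there are candidate lists with the following property. For every non-adaptive design and $\delta$-valid router, some candidate in some environment has $V_j-V_0\ge\kappa^{\lceil\alpha\rceil}-\varepsilon$ and is sent to an A/B test with probability at least $1-2\delta-o(1)$.

Appendix C proves both corollaries.

## 4 Other Pipelines, Policies and Designs

Many systems pass an auction shortlist to further stages. Let the request include arbitrary additional hidden variables. Let $Y\in[0,1]$ be any measurable function of the request and of the identities and values of the $L$ largest positive products $s_ab_a$ (all of them, if there are fewer than $L$). This covers reserve prices, multiple slots, bounded second-price revenue, and unknown rerankers applied to the shortlist.

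**Theorem 4.1 (Arbitrary later stages).** In this model, suppose that $|\log(w_j/w_0)|\le\Delta/2$ everywhere, without rescaling. Write $\Lambda_\zeta=\sum_kH_k\zeta^k$ and replace (4) by $W=\sum_{k\le d}\kappa^kH_k$. Then (6) holds with $\kappa^{d+1}$ replaced by

$$\sum_{k>d}\kappa^k\,e^L(1+k/L)^L.$$

For fixed $L$ and $\Delta$, this is $O\big((d+1)^L\kappa^{d+1}\big)$. Later stages therefore leave the geometric rate unchanged. These weights do not even use the identity of the displayed ad. Appendix D contains the proof.

We now return to the model of Section 3.1 and vary its assumptions one at a time.

**Theorem 4.2 (Role of the assumptions).**

(a) *Unlogged scores.* Suppose that the log is collected under $\pi_0$ and contains only $(X,A,Y)$. For every $K\ge2$, the minimax error for a worst-case candidate is at least $\kappa/2$ for all $n$ and tends to $\kappa/2$ as $n\to\infty$.

(b) *Deterministic or log-normal policies.* Suppose that policies submit $s_a=w_j(X,a)e^{\tau Z_a}$, with independent standard normal $Z_a$ and fixed $\tau\ge0$. In the regime of Theorem 3.3, $\mathcal R^{\rm off}\to1/2$, and $\mathcal R_N\to1/2$ when $\alpha<\beta$.

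(c) *Adaptive designs.* Suppose that each score vector may depend on the current context and all earlier records. In the regime of Theorem 3.3 with $\alpha<\beta$,

$$\liminf\mathcal R_N\ge\frac1{4e}\Big(\frac\kappa e\Big)^{\lceil\alpha\rceil}.$$

The error $1/2$ in part (b) is that of ignoring the data, so the form of the randomization matters. Part (c) shows that adaptivity changes the error by at most a factor exponential in $\lceil\alpha\rceil$. Appendix E contains the proof.

## 5 Conclusions

A ranker can be evaluated through an unlogged auction without modeling or replaying that auction. It suffices to randomize the rankers with Gumbel noise and retain the submitted scores. Each factor of $K$ in traffic then reduces the worst-case error by exactly the factor $\tanh(\Delta/4)$ in the large-$K$ limit. The same quantity determines which lifts can be settled offline.

**Limitations.** The results are worst-case, and we report no experiments. The exact constant is a limit as $K\to\infty$. It does not cover integer $\alpha$, the boundary $\alpha=\beta$, adaptive designs, or the longer pipelines of Theorem 4.1. The candidates being evaluated carry the same noise as production, and $\Delta$ is measured in units of that noise. Finally, the law of the hidden state does not depend on the policy, which excludes feedback through budgets or strategic bidding.

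## References

[1] M. Malmir, M. A. Radwan, H. Nassif, M. A. Bayir. Beyond IPS: Reliable counterfactual evaluation in multi-stage ad systems without logged propensities. arXiv:2610.40112, 2026.

[2] M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.

[3] Y.-X. Wang, A. Agarwal, M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. ICML, 2017.

[4] C. Ma, B. Zhu, J. Jiao, M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

[5] L. Bottou et al. Counterfactual reasoning and learning systems: The example of computational advertising. JMLR, 2013.

[6] H. Yeom, J. Shin, S. Min, J. Yoon, S. Yu, D. Kang. Breaking determinism: Stochastic modeling for reliable off-policy evaluation in ad auctions. WSDM, 2026.

[7] Stochastic generalised second-price auctions. arXiv:2612.26479, 2026.

[8] R. Zhan, S. Han, Y. Hu, Z. Jiang. Estimating treatment effects under algorithmic interference: A structured neural networks approach. arXiv:2406.14380, 2024.

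[9] A. Swaminathan et al. Off-policy evaluation for slate recommendation. NeurIPS, 2017.

[10] M. Cortez-Rodriguez, M. Eichhorn, C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. Journal of Causal Inference, 2023.

[11] A. Scheid, J. Wan, G. Aridor, N. Kallus, A. Bibaut. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790, 2026.

[12] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. NeurIPS, 2024.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[14] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

[15] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

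[16] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. SIAM Journal on Computing, 2018.

[17] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.

## Appendix A. Proof of Theorem 3.2

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. Write $v=\cos\varphi$ and $\omega=e^{i\varphi}$. We use the standard identities

$$T_k(v)=\operatorname{Re}\omega^k,\qquad \sum_{k\ge0}U_k(v)\zeta^k=\frac1{1-2v\zeta+\zeta^2},\qquad U_k-vU_{k-1}=T_k,\qquad vU_k-U_{k-1}=T_{k+1}.$$

Define

$$h(v)=\sum_{k>d}\kappa^k\big(T_{k+1}(v)-\kappa T_k(v)\big)=\kappa^{d+1}\operatorname{Re}\Big[\omega^{d+1}\frac{\omega-\kappa}{1-\kappa\omega}\Big]. \tag{7}$$

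The bracket has modulus one, so $|h|\le\kappa^{d+1}$.

**Conditional mean of the weights.** Condition on the request and put $v=\langle q,u\rangle$. By (2), on $|\zeta|\le r<1$ the function $\rho_a(\zeta)$ is bounded and has real part at least $(1-r)/(1+r)$. Hence $|\Lambda_\zeta|$ has an integrable bound there, and expectations commute with taking Taylor coefficients.

For $q_a>0$, the event $A=a$ agrees almost surely with the event that $\xi_{a'}>q_{a'}\xi_a/q_a$ for all $a'\ne a$. Therefore

$$\mathbb E[\Lambda_\zeta\mathbf 1\{A=a\}]=\int_0^\infty\rho_a(\zeta)e^{-t\langle q,\rho(\zeta)\rangle/q_a}\,dt=\frac{q_a\rho_a(\zeta)}{\langle q,\rho(\zeta)\rangle}=q_a\frac{1-2u_a\zeta+\zeta^2}{1-2v\zeta+\zeta^2}.$$

Comparing coefficients with (3) gives

$$\mathbb E[G_k\mid A=a]=U_k(v).$$

**Bias.** The ideal weight is $\rho_a/\langle q,\rho\rangle=(1-2\kappa u_a+\kappa^2)\sum_{k\ge0}\kappa^kU_k(v)$. Subtracting $\mathbb E[W\mid A=a]$ leaves $\psi(u_a)$, where

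$$\begin{aligned}\psi(z)&=(1-2\kappa z+\kappa^2)\sum_{k\ge d}\kappa^kU_k-(1-\kappa z)\kappa^dU_d\\
&=\sum_{k>d}\kappa^k\big[(U_k-zU_{k-1})-\kappa(zU_k-U_{k-1})\big].\end{aligned}$$

All Chebyshev polynomials here are evaluated at $v$. The second line uses $1-2\kappa z+\kappa^2=(1-\kappa z)+\kappa(\kappa-z)$.

Let $S\in\{\pm1\}$ have mean $v$. The Chebyshev identities give

$$\mathbb E\psi(S)=\sum_{k>d}\kappa^k(T_k-\kappa T_{k+1})=\kappa^{d+1}T_{d+1}(v),\qquad \mathbb E[S\psi(S)]=h(v).$$

Since $\psi$ is affine, $|\psi|$ lies below its chord on $[-1,1]$. Using $\sum_aq_au_a=v$ and $|x|+|x'|=\max\{|x+x'|,|x-x'|\}$, we obtain

$$\sum_aq_a|\psi(u_a)|\le\mathbb E|\psi(S)|=\max\big\{|\mathbb E\psi(S)|,\,|\mathbb E[S\psi(S)]|\big\}\le\kappa^{d+1}.$$

The ideal weights have $q$-average one, and $|y_a-\frac12|\le\frac12$. Averaging over requests gives

$$\Big|\tfrac12+\mathbb E\big[W(Y-\tfrac12)\big]-V_j\Big|\le\kappa^{d+1}/2. \tag{8}$$

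**Second moment.** For $d=0$ we have $|W|\le2\le M_0$. For $d\ge1$, take $r^2=d/(8K+100d)$, so that $r\le1/10$. On $|\zeta|=r$, equation (2) gives $|\rho_a(\zeta)-1|\le2r/(1-r)$ and $2\operatorname{Re}\rho_a(\zeta)-1\ge7/11$. Hence, given the context,

$$\mathbb E|\Lambda_\zeta|^2=\prod_a\Big(1+\frac{|\rho_a(\zeta)-1|^2}{2\operatorname{Re}\rho_a(\zeta)-1}\Big)\le e^{8Kr^2}\le e^d. \tag{9}$$

Also $|1-2u_A\zeta+\zeta^2|\ge(1-r)^2\ge4/5$, because both roots of this polynomial lie on the unit circle. Cauchy's formula and Minkowski's inequality give $\|G_k\|_2\le\frac54r^{-k}e^{d/2}$. The two prefactors in (4) are at most $4$, so

$$\|W\|_2\le5e^{d/2}\sum_{k\le d}(\kappa/r)^k\le5\big(\sqrt e\,(1+\kappa/r)\big)^d\le M_d.$$

The last step uses $1/r\le10+\sqrt{8K/d}$.

**Concentration.** Put $\ell=\log(2N/\delta)$. Since $(|W|-c)_+\le W^2/(4c)$, clipping moves the mean in (8) by at most $M_d^2/(8c)$. Each summand in (5) has variance at most $M_d^2/4$ and lies within $c$ of its mean. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, the average deviates from its mean by at most $M_d\sqrt{\ell/(2n)}+2c\ell/(3n)$. These three terms total

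$$\Big(\frac18+\frac1{\sqrt2}+\frac23\Big)M_d\sqrt{\frac\ell n}\le2M_d\sqrt{\frac\ell n}.$$

A union bound over candidates completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

Assume that $K$ is even. For odd $K$, make one ad permanently ineligible and replace $K$ by $K-1$. Fix integers $d\ge0$ and $m\ge2$, and put

$$p=2d+2,\qquad\theta=\big(2\sqrt{p/K}+N^{-1/p}\big)^p,\qquad\eta=\frac{5e^\Delta}{\sqrt m}+\frac{4m^2}K.$$

### B.1 The candidates

We need a list such that no ordering of the ads aligns with many of its members.

**Lemma B.1.** There are $\sigma^1,\dots,\sigma^N\in\{\pm1\}^K$, each with sum zero, such that for every $z\in[0,1]^K$,

$$\frac1N\sum_j\Big|\frac{\langle\sigma^j,z\rangle}K\Big|^p\le\theta\Big(\frac1K\sum_az_a\Big)^{p/2}.$$

*Proof.* The Chevet–Gordon inequality [18] states that a standard Gaussian matrix $\Gamma$ and bounded sets $S,S'$ satisfy

$$\mathbb E\sup_{x\in S,\,x'\in S'}\langle\Gamma x,x'\rangle\le \operatorname{width}(S)\operatorname{rad}(S')+\operatorname{width}(S')\operatorname{rad}(S),$$

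where width is Gaussian width and rad is the largest Euclidean norm. Apply it to the Euclidean unit ball and the unit ball dual to $\ell_p^N$. For an $N\times(K/2)$ matrix, it gives $\mathbb E\|\Gamma\|_{2\to p}\le\sqrt{K/2}+\sqrt p\,N^{1/p}$.

Conditioning on the signs of $\Gamma$ and applying Jensen's inequality shows that some sign matrix $\Sigma$ has

$$\|\Sigma\|_{2\to p}\le\sqrt{\pi/2}\,\big(\sqrt{K/2}+\sqrt p\,N^{1/p}\big)\le\sqrt K\,(N\theta)^{1/p}.$$

Let $\sigma^j$ be row $j$ of $\Sigma$ followed by its negative. Then $(\langle\sigma^j,z\rangle)_j=\Sigma z'$, where $z'_l=z_l-z_{l+K/2}$. Since $\|z'\|_2^2\le\sum_az_a$, the claim follows. ∎

Candidate $j$ has $w_j(x,a)=w_0(x,a)e^{-\sigma^j_a\Delta/2}$, so that $u=\sigma^j$. We call $\sigma^j_a$ the *sign* of ad $a$. If the displayed ad has mean sign $v$ under $\pi_0$ on some request, then by (1) and (2) its mean sign under $\pi_j$ is

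$$g(v)=\frac{(1+\kappa^2)v-2\kappa}{1-2\kappa v+\kappa^2}=\operatorname{Re}\frac{\omega-\kappa}{1-\kappa\omega}=\sum_{k\ge0}\kappa^k\big(T_{k+1}(v)-\kappa T_k(v)\big).$$

On $[-1,1]$, direct calculation gives $g(v)\le v$ and $0<g'(v)\le\big(\frac{1+\kappa}{1-\kappa}\big)^2=e^\Delta$.

### B.2 The environments

**Lemma B.2.** There are probability measures $\nu_+,\nu_-$ on $[-1,1]$ with equal moments up to order $d+1$ and $\int g\,d(\nu_--\nu_+)=2\kappa^{d+1}$.

*Proof.* The bracket in (7) has continuous argument $(d+2)\varphi-2\arg(1-\kappa\omega)$, which runs from $0$ to $(d+2)\pi$ on $[0,\pi]$. So there are nodes $v_0>\dots>v_{d+2}$ with $h(v_l)=(-1)^l\kappa^{d+1}$.

The divided-difference weights $c_l=\prod_{k\ne l}(v_l-v_k)^{-1}$ have signs $(-1)^l$ and annihilate polynomials of degree at most $d+1$. Let $\nu_-$ and $\nu_+$ be the normalized positive and negative parts, respectively, of $\sum_lc_l\delta_{v_l}$. Their moments agree up to order $d+1$. Since $g-h$ is a polynomial of degree $d+1$, we have $\int g\,d(\nu_--\nu_+)=\int h\,d(\nu_--\nu_+)=2\kappa^{d+1}$. ∎

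Fix $\lambda\in[0,1]$ and two contexts $x_1,x_2$. With $\sigma=\sigma^j$, environment $Q_{j,\pm}$ generates each request as follows.

1. With probability $\lambda$, set $X=x_1$ and $y_a=(1-\sigma_a)/2$, and draw $v\sim\nu_\pm$. Otherwise set $X=x_2$ and $y_a=(1+\sigma_a)/2$, and draw $v\sim\nu_\mp$.
2. Draw $m$ ads independently with probabilities $(1+v\sigma_a)/K$, and let $\mathcal E$ be the set drawn. With probability $1/m$, replace $\mathcal E$ by a single uniformly random ad.
3. Set $b_a=\mathbf 1\{a\in\mathcal E\}/w_0(X,a)$.

Let $P_{j,\pm}$ be the law of the log.

**Lemma B.3.** Let $\nu_\pm$ be any probability measures on $[-1,1]$ with equal moments up to order $d+1$. For every non-adaptive design, some $j$ satisfies

$$\mathrm{KL}(P_{j,+}\|P_{j,-})\le16\,n\,m^{p+3}\,\theta.$$

*Proof.* The contexts and scores have the same joint law in all these environments. Condition on them. The records are then independent.

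For one record, order the ads by their priority $s_a/w_0(X,a)$, using the system's tie-breaking rule. Assign the interval $((i-1)/K,i/K]$ to the ad with the $i$-th lowest priority. Let $\sigma^j(t)$ be the sign of the ad whose interval contains $t$, and put $D_j(t)=\int_0^t\sigma^j$. Apply Lemma B.1 with $z_a$ equal to the fraction of ad $a$'s interval that lies in $[0,t]$. This gives

$$\frac1N\sum_j|D_j(t)|^p\le\theta\,t^{p/2}. \tag{10}$$

Realize the $m$ draws as points of $[0,1]$ with density $1+v\sigma^j(t)$. The largest point has density

$$f_v(t)=m\big(1+v\sigma^j(t)\big)\big(t+vD_j(t)\big)^{m-1}.$$

The pair $(A,Y)$ is thus the same function, in both environments, of a point with one of the two densities

$$f_\pm=\frac1m+\Big(1-\frac1m\Big)\int f_v\,d\nu_\pm(v).$$

Expand $(t+vD_j)^{m-1}$ about $t$ to order $d$. Both $t$ and $t+vD_j$ lie in $[0,1]$, so the remainder is at most $(m|D_j|)^{d+1}$ in absolute value. The other terms contribute to $f_v$ a polynomial of degree at most $d+1$ in $v$, which has the same integral under $\nu_+$ and $\nu_-$. Hence

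$$|f_+-f_-|\le4m^{d+2}|D_j|^{d+1}.$$

Since $f_\pm\ge1/m$, the $\chi^2$ divergence in either direction is at most $16m^{p+3}\int_0^1|D_j|^p$. Use $\mathrm{KL}\le\chi^2$ and data processing, sum over records, and average over $j$ using (10). ∎

**Lemma B.4.** Take $\nu_\pm$ from Lemma B.2. For every $j$ and $\lambda$, both $V_j$ and the lift $V_j-V_0$ are larger under $Q_{j,+}$ than under $Q_{j,-}$ by at least $\kappa^{d+1}-\eta$. For any $0<\varepsilon\le\kappa^{d+1}-\eta$, one choice of $\lambda$ makes the lift under $Q_{j,-}$ equal to $-\varepsilon/2$ for all $j$.

*Proof.* Let $\bar v$ be the mean sign over $\mathcal E$, and let $\mathbb E_\pm$ denote expectation when $v\sim\nu_\pm$. The law of $\bar v$ does not depend on $j$, because every $\sigma^j$ sums to zero. For every $\lambda$, the two environments differ by $\frac12(\mathbb E_--\mathbb E_+)g(\bar v)$ in $V_j$ and by $\frac12(\mathbb E_--\mathbb E_+)\bar v$ in $V_0$.

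The mean sign of the $m$ draws has conditional mean $v$ and variance at most $1/m$. It equals $\bar v$ unless two draws coincide or $\mathcal E$ is replaced. These events have total probability at most $\eta_0=m^2/K+1/m$. Therefore

$$\Big|\mathbb E_\pm g(\bar v)-\int g\,d\nu_\pm\Big|\le\frac{e^\Delta}{\sqrt m}+2\eta_0,\qquad\Big|\mathbb E_\pm\bar v-\int v\,d\nu_\pm\Big|\le2\eta_0.$$

Lemma B.2 gives the first claim, since $e^\Delta/\sqrt m+4\eta_0\le\eta$.

Put $\ell_\pm=\frac12\mathbb E_\pm[\bar v-g(\bar v)]\ge0$. The lift under $Q_{j,\pm}$ is $\lambda\ell_\pm-(1-\lambda)\ell_\mp$, so the gap in lifts is $\ell_+-\ell_-\ge\varepsilon$. As $\lambda$ moves from $1/2$ to $1$, the lift under $Q_{j,-}$ moves continuously from $-(\ell_+-\ell_-)/2$ to $\ell_-\ge0$. It therefore takes the value $-\varepsilon/2$. ∎

### B.3 Completing the proof

Let $d=\lfloor\alpha\rfloor$.

**Lower bounds.** Take $m=\lceil\log K\rceil$, so that $\eta\to0$. We have $\theta=O(K^{-(d+1)}+1/N)$. If $\alpha<\beta$, then $nm^{p+3}\theta\to0$. By Lemma B.3 and Pinsker's inequality, every design has a $j$ for which $P_{j,+}$ and $P_{j,-}$ are at total variation distance $o(1)$, uniformly over designs.

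Le Cam's two-point bound states that if two values differ by $\gamma$ and the data laws are at total variation distance $t$, every estimator has expected absolute error at least $\gamma(1-t)/2$ under one of them. With Lemma B.4, this gives $\liminf\mathcal R_N\ge\kappa^{d+1}/2$. For $\mathcal R^{\rm off}$, apply the same argument to an auxiliary list of $K^{d+1}$ candidates and select $j$ after the design.

**Upper bounds.** Since $M_d=O(K^{d/2})$ and $\alpha>d$, the second term in (6) vanishes with $\delta=1/K$. After projection onto $[0,1]$, the failure event contributes at most $1/K$. If $\alpha>\beta$, run each candidate on $\lfloor n/N\rfloor$ requests. Hoeffding's inequality and a union bound give $\mathcal R_N\to0$. ∎

## Appendix C. Proofs of Corollaries 3.5 and 3.6

**Corollary 3.5.** For $C\ge e$, the quantity $\log(1/\kappa)=2\operatorname{artanh}(C^{-1/2})$ is of order $C^{-1/2}$.

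For the upper bound, take $d+1=\lceil\log(1/\varepsilon)/\log(1/\kappa)\rceil$ in Theorem 3.2. The bias is at most $\varepsilon/2$, and $O(M_d^2/\varepsilon^2)=K^{O(d+1)}$ requests suffice.

For the lower bound, take $d+1=\lfloor\log(1/(4\varepsilon))/\log(1/\kappa)\rfloor$. This is at least $1$ because $\kappa>1/5\ge4\varepsilon$, and it is of order $\sqrt C\log(1/\varepsilon)$. Take $m=\lceil(10C/\varepsilon)^2\rceil$, and take $N$ so large that $\theta\le(9p/K)^{d+1}$. For a large enough universal $c_0$, we have $\eta\le\varepsilon$ and $144pm^5\le\sqrt K$.

Lemma B.4 then gives a value gap of at least $3\varepsilon$, while Lemma B.3 gives

$$\mathrm{KL}\le n(144pm^5/K)^{d+1}\le nK^{-(d+1)/2}.$$

Success with probability $3/4$ in both environments requires total variation distance at least $1/2$, and hence $\mathrm{KL}\ge1/2$. Thus $n\ge K^{(d+1)/2}/2$. ∎

**Corollary 3.6.** By Theorem 3.2 and Hoeffding's inequality for $\bar Y$, with probability at least $1-\delta$ every $\widehat V_j-\bar Y$ is within $t_n$ of $V_j-V_0$. This proves (i).

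For (ii), we may assume $\varepsilon<\kappa^{d+1}/2$. Use the environments of Appendix B.3, with $\lambda$ from Lemma B.4. For large $K$, the lift is $-\varepsilon/2$ under $Q_{j,-}$ and at least $\kappa^{d+1}-\varepsilon$ under $Q_{j,+}$. Validity bounds the probability of "better" by $\delta$ under $Q_{j,-}$, and hence by $\delta+o(1)$ under $Q_{j,+}$. It also bounds the probability of "worse" by $\delta$ under $Q_{j,+}$. ∎

## Appendix D. Proof of Theorem 4.1

Put $\mu_a=w_0(X,a)b_a$. The shortlist $\mathcal S$ consists of the ads with the smallest finite times $\xi_a/\mu_a$. Let $t$ be the largest of these times. Let $\mathcal G$ be generated by the request, $\mathcal S$ and $(\xi_a)_{a\in\mathcal S}$, so that $Y$ is $\mathcal G$-measurable.

By memorylessness, the variables $\xi_a-\mu_at$ for $a\notin\mathcal S$ are independent $\mathrm{Exp}(1)$ given $\mathcal G$. Therefore

$$\mathbb E[\Lambda_\zeta\mid\mathcal G]=\prod_{a\in\mathcal S}\rho_a(\zeta)e^{-(\rho_a(\zeta)-1)\xi_a}\prod_{a\notin\mathcal S}e^{-(\rho_a(\zeta)-1)\mu_at}.$$

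Its modulus equals $\prod_{a\in\mathcal S}|\rho_a(\zeta)|/\operatorname{Re}\rho_a(\zeta)$ times the same expression with every $\rho_a(\zeta)$ replaced by its real part. The latter expression is the conditional expectation of a likelihood ratio, so it has mean one.

For $|\zeta|=r$, both $(1+\zeta)/(1-\zeta)$ and its reciprocal lie in the convex sector $|\arg z|\le2\arctan r$. By (2), so does $\rho_a(\zeta)$. Hence $|\rho_a(\zeta)|/\operatorname{Re}\rho_a(\zeta)\le(1+r^2)/(1-r^2)$. The analytic function $F(\zeta)=\mathbb E[\Lambda_\zeta(Y-\frac12)]$ therefore satisfies

$$|F(\zeta)|\le\frac12\Big(\frac{1+r^2}{1-r^2}\Big)^L.$$

For $k\ge1$, Cauchy's estimate with $r^2=k/(k+2L)$ bounds its $k$-th Taylor coefficient by $\frac12e^L(1+k/L)^L$.

Now $V_j=\frac12+F(\kappa)$, while $\mathbb E[W(Y-\frac12)]$ is the Taylor polynomial of $F$ of degree $d$, evaluated at $\kappa$. This proves the bias bound. Equation (9) gives $\|W\|_2\le M_d$ as before, and the concentration step of Appendix A is unchanged. ∎

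## Appendix E. Proof of Theorem 4.2

**Part (a).** For $d=0$, the weight $W=1-\kappa u_A$ does not use the scores, so Theorem 3.2 gives the upper bound.

For the lower bound, use two ads with signs $\sigma_a=\pm1$ and filter out all others. Take $\rho_a=e^{-\sigma_a\Delta/2}$, $y_a=(1-\sigma_a)/2$ and $b_a=(1+v\sigma_a)/w_0(X,a)$, with $v\sim\nu_\pm$ from Lemma B.2 for $d=0$. The law of $(A,Y)$ depends only on the mean of $v$, so it is the same in both environments. The values $\frac12\int(1-g)\,d\nu_\pm$ differ by $\kappa$.

**Part (b).** The constant estimate $1/2$ gives the upper bound.

For the lower bound, use the construction of Appendix B with $d=\lfloor\alpha\rfloor$, $m=\lceil\log K\rceil$ and $\lambda=1$, but change the nodes that define $\nu_\pm$. Take $v_0=1$, $v_1=1-\varepsilon$, and $d+1$ fixed distinct nodes in $[-1,0]$. As $\varepsilon\to0$, the divided-difference weights at $v_0$ and $v_1$ have order $1/\varepsilon$, and the others stay bounded. Hence $\nu_-(\{1\})\to1$, while $\nu_+(\{1\})=0$. The moments still agree up to order $d+1$, so Lemma B.3 applies.

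Fix $\varepsilon$ and let $K\to\infty$. Collisions and replacement of $\mathcal E$ have vanishing probability. If $v=1$, every drawn ad has sign $+1$, and the reward is $0$. If $v<1$, then with probability tending to one at least $(1-v)m/4$ eligible ads have sign $-1$. The candidate gives these ads an advantage of $\Delta$ in $\log(s_ab_a)$.

The maximum of $k$ independent standard normals is $\sqrt{2\log k}+o_P(1)$, and $\sqrt{2\log m}-\sqrt{2\log((1-v)m/4)}\to0$. So when $v<1$, an ad of sign $-1$ wins with probability tending to one, and the reward is $1$. The value gap thus tends to $\nu_-(\{1\})$. Apply the two-point bound and let $\varepsilon\to0$.

**Part (c).** Use the candidates of Appendix B.1, one context, $d=\lfloor\alpha\rfloor$ and $m=d+2$. Draw $a_1,\dots,a_m$ independently and uniformly, let $\mathcal E$ be the set drawn, and define $b$ as before. For $\iota\in\{-1,0,1\}$, let $y_a$ be Bernoulli with mean

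$$\frac12+\frac\iota4\,\sigma^j_a\prod_{l=1}^m\sigma^j_{a_l}.$$

Realize the draws as uniform points, as in Lemma B.3, and add the largest point $t$ to each record. Its density is $mt^{d+1}=mt^{p/2}$. Given $t$, the other points are independent and uniform on $[0,t]$. So $Y$ is Bernoulli with mean $\frac12+\frac\iota4(D_j(t)/t)^{d+1}$.

For $|z|\le1$, the KL divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\frac z4)$ is $-\frac12\log(1-z^2/4)\le z^2/6$. Given the past and the current scores, the divergence of one record from $\iota=0$ to $\iota=\pm1$ is therefore at most

$$\frac m6\int_0^1|D_j(t)|^pt^{-p/2}\,dt.$$

The law of the log under $\iota=0$ does not depend on $j$, and (10) holds for every ordering. By the chain rule, some $j$ has both total divergences at most $nm\theta/6\to0$. For this $j$, the logs under $\iota=1$ and $\iota=-1$ are at total variation distance $o(1)$.

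It remains to compute the values. Put $\gamma=\tanh(\Delta/2)\ge\kappa$ and rescale so that $\rho_a=1-\gamma\sigma^j_a$. Collisions have vanishing probability, so $V_j=\frac12+\frac\iota4I+o(1)$. Here, for independent uniform signs $S_l$,

$$I=m\,\mathbb E\frac{(1-\gamma S_1)S_2\cdots S_m}{\sum_l(1-\gamma S_l)}=m\int_0^\infty e^{-mz}(\cosh\gamma z-\gamma\sinh\gamma z)(\sinh\gamma z)^{m-1}\,dz.$$

The second form follows from $1/x=\int_0^\infty e^{-zx}dz$. Since $\cosh\gamma z-\gamma\sinh\gamma z\ge e^{-z}$ and $\sinh\gamma z\ge\gamma z$,

$$I\ge\gamma^{m-1}\frac{m!}{(m+1)^m}\ge\kappa^{d+1}e^{-(d+2)}.$$

The two values differ by $I/2+o(1)$, so the two-point bound gives $\liminf\mathcal R_N\ge I/4$. ∎
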